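\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How to Realize a Tree on Random Points with a Sine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be a graph on $n$ vertices, and let $f$ send the vertices to independent uniform points of $\{x,y\}^d$, where $x\neq y$. Weights $w_1,\dots,w_d\geq 0$ \emph{realize} $G$ if, for some $\theta>0$, two distinct vertices $u,v$ are adjacent exactly when
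\[
\sum_j w_j\,(f(u)_j-f(v)_j)^2<\theta\,.
\]
The main theorem of Quader and Russell (2018) asserts that any given tree on $n\geq 20$ vertices is realized, with probability at least $1-1/n$, by zero-one weights computed in time $O(nd)$, provided that $d\geq 864\,n\log n$.

We give a one-page proof of this assertion, valid for $n\geq 3$ and $d\geq 384\,n\log n$. It consists of one exact identity and Hoeffding's inequality. Our weights come from a different deterministic rule, which takes the sine of the sum of the edge signs in each coordinate. A change of rule is necessary: the original one fails on infinitely many paths when $d$ is large.

A randomized variant realizes any given graph with $m\geq1$ edges, with the same probability, when $d\geq 2838\,m\log n$. This implies the dimension bounds that Quader and Russell state in terms of arboricity and effective resistance.
\end{abstract}

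\section{Introduction}

Ghadie, Japkowicz and Perkins \cite{GJP} looked for a weighting of genes under which the expression profiles of a family of cell types reproduce a known differentiation tree. With many genes and few cell types, such a weighting might exist even if the data were pure noise. Quader and Russell \cite{QR} asked how many coordinates it takes for this to happen.

\paragraph{The realization problem.}
In their model the graph is fixed first, the points are then drawn at random, and the weights are chosen last.

\begin{problem}[Graph realization on random points \cite{QR}]
Fix a simple graph $G=(V,E)$ on $n$ vertices and reals $x\neq y$. Draw $f:V\to\{x,y\}^d$ uniformly. Find weights $w\in\RR_{\geq0}^d$ and a threshold $\theta>0$ such that, for all distinct $u,v\in V$,
\begin{equation}\label{eq:realize}
(u,v)\in E\quad\Longleftrightarrow\quad D(u,v):=\sum_{j=1}^d w_j\,(f(u)_j-f(v)_j)^2<\theta\,.
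\end{equation}
Such weights are said to \emph{realize} $G$, and $R(G,d)$ denotes the probability that they exist.
\end{problem}

\paragraph{The motivation behind this work.}
The main theorem of that paper \cite[Theorem 3.4]{QR} states that $R(T,d)\geq1-1/n$ for every tree $T$ when $n\geq20$ and $d\geq864\,n\log n$, with zero-one weights found deterministically in time $O(nd)$. Its argument conditions on the number of edges whose endpoints agree in a coordinate. It then needs a formula for the conditional correlations, an anti-concentration bound via Stirling's formula, and an entropy bound on a binomial tail, before finishing with Hoeffding's inequality. We know of no later proof. Our aim is to choose the weights so that everything before the last step becomes one exact computation.

\subsection{Our Contributions}

\begin{theorem}[Realizing a tree, see Theorem~\ref{thm:tree}]
If $n\geq3$ and $d\geq384\,n\log n$, a deterministic $O(nd)$-time algorithm finds zero-one weights that realize any given $n$-vertex tree with probability at least $1-1/n$.
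\end{theorem}

\begin{theorem}[Realizing a graph, see Theorem~\ref{thm:graph}]
If $m\geq1$ and $d\geq2838\,m\log n$, a randomized $O((n+m)d)$-time algorithm finds zero-one weights that realize any given graph with $n$ vertices and $m$ edges with probability at least $1-1/n$.
\end{theorem}

The first theorem gives all the guarantees of \cite[Theorem 3.4]{QR}, with a smaller constant, but for a different algorithm. The clause of that theorem which attributes the guarantees to \cite[Algorithm 1]{QR} is false (Proposition~\ref{prop:path}), so our proof is also a repair. The second theorem improves the bound $O(na^2\log n)$ stated in \cite{QR} for graphs of arboricity $a$ to $O(na\log n)$. We do not revisit the impossibility results of \cite{QR}.

\subsection{Realizing Trees}

Look at a single coordinate. Give an edge the sign $+1$ if its endpoints agree there and $-1$ otherwise, and let $S$ be the sum of these signs. On a tree the signs are independent, as observed in \cite{QR}.

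\paragraph{The census strategy.}
Quader and Russell keep a coordinate when $S$ falls in a window above its mean. The sharp ends of the window cause trouble. They make the decision sensitive to the parity of the number of disagreeing edges, and on a path this parity determines whether the two end vertices agree.

\paragraph{The sine strategy.}
Suppose instead that we keep the coordinate with probability $(1+\sin\lambda S)/2$, where $\lambda\approx1/\sqrt n$. The sine is bounded, so there are no tails to cut off. It is also the imaginary part of $\ee^{\ii\lambda S}$, which factors over the edges, so every expected distance has a closed form. No coin tosses are needed: we keep coordinate $j$ when this probability is at least $j/d$.

\subsection{Realizing Graphs}

Cycles make the edge signs dependent. However, the edges that cross a cut split into stars centered on one side, and the values at the centers are independent. We form one product within each star and a second product across the stars. A random cut then treats all edges equally.

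\subsection{Related Problems}

\paragraph{Bounded functions with prescribed coefficients.}
Up to a constant factor, $\ee^{\ii\lambda S}$ is the product of $1+\ii\sigma\tan\lambda$ over the edge signs $\sigma$. Using such a complex Riesz product to build a bounded function with prescribed Fourier coefficients is an idea of Salem and Zygmund \cite{SZ}. Blei \cite{Blei} uses Riesz products on the Boolean cube, and iterates his construction to handle bilinear forms. Our weights are applications of these devices. Passing to a random cut is the standard decoupling trick for quadratic forms.

\paragraph{Ising models.}
In the Ising model on a tree, correlations multiply along paths. Identity~\eqref{eq:identity} below is this classical computation at an imaginary temperature. Recovering the graph of an Ising model by thresholding empirical correlations is also well known; see \cite[Section 1.1]{BM}. There the samples are drawn from a distribution that depends on the graph, while here they are uniform and we select among them.

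\subsection{Organization}

Section~\ref{sec:defs} fixes notation. Section~\ref{sec:tree} contains the whole proof of the main theorem, and Section~\ref{sec:graph} treats general graphs. Two calculations that the main theorem does not need are in the Appendix.

\section{Definitions}\label{sec:defs}

Logarithms are natural, $\ii^2=-1$, and $s=|x-y|>0$. Running times count arithmetic operations and evaluations of elementary functions. Encode the $j$th coordinate of $f$ as $X^{(j)}\in\{\pm1\}^V$, writing $+1$ for $x$ and $-1$ for $y$. These $d$ vectors are independent copies of a uniform vector $X\in\{\pm1\}^V$.

\begin{definition}[Score and gap]
A \emph{score} is a random variable $\phi\in[-1,1]$ with $\E\phi=0$, computed from $X$ and possibly from independent coin tosses. Its \emph{correlation} with a pair of distinct vertices is
\[
c(u,v):=\E[\phi\,X_uX_v]\,.
\]
For $0<\gamma\leq b\leq1$, the score has \emph{gap $\gamma$ at level $b$} for $G$ if $c(u,v)=b$ on every edge and $c(u,v)\leq b-\gamma$ on every non-edge.
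\end{definition}

The main theorem uses one outside result.

\begin{fact}[Hoeffding \cite{Hoeffding}]\label{fact:hoeffding}
If $Z$ is a sum of $d$ independent random variables with values in $[0,1]$, and $h>0$, then each of $\Pr[Z\geq\E Z+h]$ and $\Pr[Z\leq\E Z-h]$ is at most $\exp(-2h^2/d)$.
\end{fact}

\section{Realizing a Tree}\label{sec:tree}

For a tree $T=(V,E)$ on $n$ vertices, put
\[
S(X):=\sum_{(u,v)\in E}X_uX_v\,,\qquad \lambda:=\arctan\frac1{\sqrt n}\,.
\]

\begin{algorithm}[H]
\caption{SineWeights$(T,f)$}\label{alg:sine}
\begin{algorithmic}
\For{$j=1,\dots,d$}
\State $\phi_j\gets\sin\big(\lambda S(X^{(j)})\big)$
\State $w_j\gets1$ if $j\leq d(1+\phi_j)/2$, and $w_j\gets0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Step One: Computing the Gap}

\begin{claim}[The sine has a gap]\label{claim:sine}
If $n\geq3$, then $\phi=\sin(\lambda S)$ is a score with gap $1/(2\sqrt n)$ for $T$, at level $b=(\cos\lambda)^{n-1}/\sqrt n$.
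\end{claim}

\begin{proof}
Every choice of the $n-1$ edge signs $X_uX_v$ arises from exactly two vectors $X$, so these signs are independent and uniform. In particular $S$ is symmetric, and $\E\phi=0$.

If $u$ and $v$ are at distance $t$ in $T$, then $X_uX_v$ is the product of the $t$ signs on the path between them. Hence $\E[\ee^{\ii\lambda S}X_uX_v]$ factors over the edges. A sign $\sigma$ on the path contributes $\E[\sigma\ee^{\ii\lambda\sigma}]=\ii\sin\lambda$, and any other sign contributes $\E[\ee^{\ii\lambda\sigma}]=\cos\lambda$. Taking imaginary parts gives
\begin{equation}\label{eq:identity}
c(u,v)=(\cos\lambda)^{n-1}\,n^{-t/2}\,\Im(\ii^{\,t})\,.
\end{equation}
This equals $b$ for $t=1$. It is at most $0$ for $t=2,3,4$, and at most $b/n^2\leq b/9$ for $t\geq5$. Finally, $(\cos\lambda)^{n-1}=(1+1/n)^{-(n-1)/2}>\ee^{-1/2}>3/5$, so $8b/9>1/(2\sqrt n)$.
\end{proof}

\subsection{Step Two: From a Gap to a Realization}

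As in \cite{QR}, we finish with a tail bound and a union bound.

\begin{lemma}[A gap suffices]\label{lem:gap}
Let $\phi$ be a score with gap $\gamma$ at level $b$ for a graph on $n\geq2$ vertices. Let $\phi_j$ be the score of $X^{(j)}$, using fresh coins if any are needed. Set $w_j=1$ if $j\leq d(1+\phi_j)/2$, and $w_j=0$ otherwise. If $d\geq96\gamma^{-2}\log n$, then with probability at least $1-1/n$ the constraints~\eqref{eq:realize} hold with $\theta=s^2d\,(1-b+\gamma/2)/4$.
\end{lemma}

\begin{proof}
Fix $u\neq v$. Then $Z=D(u,v)/s^2=\sum_jw_j(1-X^{(j)}_uX^{(j)}_v)/2$ is a sum of $d$ independent zero-one variables. Each $(X^{(j)},\phi_j)$ is distributed as $(X,\phi)$, so summing over $j$ gives
\[
\E Z=\E\left[\left\lfloor\frac{d(1+\phi)}2\right\rfloor\frac{1-X_uX_v}2\right].
\]
Removing the floor changes this by at most $1/2$ and leaves $d(1-c(u,v))/4$, because $\E\phi=\E[X_uX_v]=0$. Thus $\E Z$ lies below $\theta/s^2$ for an edge and above it for a non-edge, in both cases by at least $h=d\gamma/8-1/2>0$. By Fact~\ref{fact:hoeffding}, the pair violates~\eqref{eq:realize} with probability at most
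\[
\exp(-2h^2/d)\leq\exp(\gamma/4-d\gamma^2/32)\leq2n^{-3}\,.
\]
A union bound over the fewer than $n^2/2$ pairs completes the proof.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Realizing a tree]\label{thm:tree}
Let $T=(V,E)$ be a tree on $n\geq3$ vertices, let $d\geq384\,n\log n$, and let $f:V\to\{x,y\}^d$ be uniformly random, where $x\neq y$. Algorithm~\ref{alg:sine} runs in time $O(nd)$, and its zero-one weights realize $T$ with probability at least $1-1/n$. In particular, $R(T,d)\geq1-1/n$.
\end{theorem}

\begin{proof}
By Claim~\ref{claim:sine}, Lemma~\ref{lem:gap} applies with $96\gamma^{-2}=384n$. Each coordinate costs one pass over the $n-1$ edges.
\end{proof}

\paragraph{Some remarks.}
The same weights work for the weighted $\ell_1$ distance, which equals $D(u,v)/s$. Exact sines are not needed. The sum $S$ takes only $n$ values, and for each of them the proof allows any integer cutoff in $[0,d]$ within $1$ of $d(1+\sin\lambda S)/2$.

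For zero-one weights, the order $n\log n$ is optimal for the worst tree, by a variant of the counting argument in \cite{QR}. Given $f$, each of the $2^d$ weight vectors realizes at most one tree, since the edges must be the $n-1$ closest pairs. If each of the $n^{n-2}$ labeled trees is realized with probability at least $1/2$, it follows that $2^d\geq n^{n-2}/2$.

Finally, we record why the algorithm had to change. With the parameter $\alpha=1/4$ prescribed in \cite[Theorem 3.4]{QR}, the census rule sets $w_j=1$ if the fraction of edges agreeing in coordinate $j$ lies in $[\frac12+\frac1{4\sqrt n},\frac34]$, and $w_j=0$ otherwise. The proof of \cite[Claim 3.1]{QR} treats the edge signs as independent after their sum has been fixed. They are not, and this affects the conclusion.

\begin{proposition}[The census rule fails on paths]\label{prop:path}
Fix $n=(8\ell+5)^2$ with $\ell\geq0$ an integer. The probability that the census rule above realizes the $n$-vertex path tends to $0$ as $d\to\infty$.
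\end{proposition}

The proof is in Appendix~\ref{app:tree}.

\section{Realizing a Graph}\label{sec:graph}

Lemma~\ref{lem:gap} applies to every graph, so we only need a new score. For a finite family $z=(z_k)$ of reals, define the Salem--Zygmund product
\[
\Phi(z):=\ee^{-1/2}\,\Im\prod_k(1+\ii z_k)\,.
\]

\paragraph{A strategy.}
Let $G$ have $m\geq1$ edges. Choose a subset $U\subseteq V$ uniformly, independently of $X$. Let $W$ consist of the vertices outside $U$ that have a neighbor in $U$. For $v\in W$, let $N_v$ be the set of those neighbors. Put
\begin{equation}\label{eq:nested}
g_v:=\Phi\Big(\big(X_u/\sqrt{|N_v|}\big)_{u\in N_v}\Big)\,,\qquad
\phi:=\Phi\Big(\big(\sqrt{|N_v|/m}\;g_vX_v\big)_{v\in W}\Big)\,.
\end{equation}

\begin{claim}[The nested product has a gap]\label{claim:nested}
The variable $\phi$ in~\eqref{eq:nested} is a score. Its correlation is $1/(2\ee\sqrt m)$ on every edge of $G$ and $0$ on every non-edge.
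\end{claim}

The proof is in Appendix~\ref{app:graph}.

\begin{theorem}[Realizing a graph]\label{thm:graph}
Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\geq1$ edges, let $d\geq2838\,m\log n$, and let $f:V\to\{x,y\}^d$ be uniformly random, where $x\neq y$. A randomized algorithm running in time $O((n+m)d)$ finds zero-one weights that realize $G$ with probability at least $1-1/n$ over $f$ and its own coins. In particular, $R(G,d)\geq1-1/n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gap} to the score~\eqref{eq:nested}, with a fresh set $U$ for each coordinate. By Claim~\ref{claim:nested} we may take $b=\gamma=1/(2\ee\sqrt m)$, and $96\gamma^{-2}=384\,\ee^2m<2838\,m$. Each score takes time $O(n+m)$ to compute.
\end{proof}

\paragraph{Arboricity and effective resistance.}
If $E$ is a union of $a$ forests, then $m\leq a(n-1)$, so $d\geq2838\,na\log n$ suffices. Likewise, suppose that a random forest in $G$ contains each edge with probability at least $r>0$. Its expected size gives $rm\leq n-1$, so $d\geq2838\,(n/r)\log n$ suffices. By Kirchhoff's theorem, an edge lies in a uniform spanning tree of its component with probability equal to its effective resistance \cite[Chapter 4]{LP}. We may therefore take $r$ to be the least effective resistance of an edge. The corresponding bounds in \cite[Section 4]{QR} have $a^2$ and $r^2$ in place of $a$ and $r$.

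\section{Conclusions}

Realizing a graph on random points reduces to finding a bounded score that correlates more strongly with edges than with non-edges. For a tree, the sine of a small multiple of the sum of the edge signs is such a score, and its correlations can be computed exactly.

\paragraph{Future work.}
We have not optimized the constants. The counting argument in Section~\ref{sec:tree} applies only to zero-one weights, and it leaves open whether arbitrary nonnegative weights can realize every tree with $o(n\log n)$ coordinates.

\begin{thebibliography}{GJP15}

\bibitem[Ble11]{Blei}
R.~Blei. The Grothendieck inequality revisited. arXiv:1111.7304.

\bibitem[BM09]{BM}
J.~Bento and A.~Montanari. Which graphical models are difficult to learn? arXiv:0910.5761, 2009.

\bibitem[GJP15]{GJP}
M.~A. Ghadie, N.~Japkowicz, and T.~J. Perkins. Gene selection for the reconstruction of stem cell differentiation trees: a linear programming approach. \emph{Bioinformatics}, 31, 2015.

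\bibitem[Hoe63]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[LP16]{LP}
R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[QR18]{QR}
S.~Quader and A.~Russell. How to realize a graph on random points. arXiv:1804.08680, 2018.

\bibitem[SZ47]{SZ}
R.~Salem and A.~Zygmund. On a theorem of Banach. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 33:293--295, 1947.

\end{thebibliography}

\appendix

\section{Omitted Proof for the Census Rule}\label{app:tree}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The path has $m=n-1$ edges, and $m$ is divisible by $8$. Let $K$ be the number of agreeing edges in a coordinate. Since $2\ell+1<m/(4\sqrt n)<2\ell+2$, the weight $w$ of that coordinate is the indicator of $A\leq K\leq B$, where
\[
A=m/2+2\ell+2\,,\qquad B=3m/4\,.
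\]
Both numbers are even, and $1\leq A\leq B\leq m-1$.

Let $\sigma$ be the sign of a fixed edge, and let $u,v$ be the ends of the path, so that $X_uX_v=(-1)^{m-K}=(-1)^K$. Among the $2^m$ equally likely sign patterns, $\binom{m-1}{k-1}$ have $K=k$ and $\sigma=1$, while $\binom{m-1}{k}$ have $K=k$ and $\sigma=-1$. Both of the following sums telescope:
\begin{align*}
2^m\,\E[w\sigma]&=\sum_{k=A}^B\left[\binom{m-1}{k-1}-\binom{m-1}{k}\right]=\binom{m-1}{A-1}-\binom{m-1}{B}\,,\\
2^m\,\E[wX_uX_v]&=\sum_{k=A}^B(-1)^k\left[\binom{m-1}{k-1}+\binom{m-1}{k}\right]=\binom{m-1}{A-1}+\binom{m-1}{B}\,.
\end{align*}
The squared length of the fixed edge minus $D(u,v)$ is a sum of $d$ independent copies of $s^2w(X_uX_v-\sigma)/2$, which therefore has positive mean. By the law of large numbers, with probability tending to $1$ the non-edge $(u,v)$ is strictly shorter than that edge. In that event no threshold satisfies~\eqref{eq:realize}.
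\end{proof}

\section{Omitted Proof for Realizing Graphs}\label{app:graph}

\begin{proof}[Proof of Claim~\ref{claim:nested}]
If $\sum_kz_k^2\leq1$, then $\Phi(z)^2\leq\ee^{-1}\prod_k(1+z_k^2)\leq1$. This gives $|g_v|\leq1$. Since $\sum_{v\in W}|N_v|\leq m$, it then gives $|\phi|\leq1$.

Expanding the product shows that $\Phi(z)$ equals $\ee^{-1/2}\sum_kz_k$ plus multiples of products of three or more distinct $z_k$. Fix $U$ and apply this to both levels of~\eqref{eq:nested}. We obtain
\[
\phi=\frac1{\ee\sqrt m}\sum_{v\in W}\sum_{u\in N_v}X_uX_v+Q\,,
\]
where every monomial of $Q$ contains at least three distinct variables, even after reducing by $X_u^2=1$. Indeed, a nonlinear term of the outer product contains three distinct $X_v$ with $v\in W$. These cannot cancel, because each $g_v$ involves only variables indexed by $U$. The remaining terms of $Q$ are a single $X_v$ with $v\in W$ times a nonlinear term of $g_v$.

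Distinct reduced monomials are orthonormal under the uniform distribution. Thus, given $U$, the variable $\phi$ has mean zero, and $\E[\phi X_uX_v\mid U]$ equals $1/(\ee\sqrt m)$ if $(u,v)$ is an edge with exactly one end in $U$, and $0$ otherwise. Each edge has exactly one end in $U$ with probability $1/2$, so averaging over $U$ proves the claim.
\end{proof}

\end{document}
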